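# Finding All Strong Communities of Digraphs and Hypergraphs in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong communities of a convex game, introduced by Zhao, Al-Bashabsheh and Chan, form a unique dendrogram. Known algorithms extract them sequentially and need at least quadratic time, even at one threshold. We show that for a digraph or hypergraph of size $N$ with polynomially bounded integer weights, the entire dendrogram, with exact strengths, can be computed with high probability by maximum flows on networks of total size $N\log^{O(1)}N$. The running time is $N^{1+o(1)}$, and it is near-linear with a near-linear maximum flow algorithm. The key step is a structural theorem for arbitrary submodular functions: a single tree on the players reveals all the communities at a threshold, except for a number controlled by how much the tree fragments them. The problem contains minimum $s$–$t$ cut. For general convex games representable by flow networks, subquadratic time would refute the Strong Exponential Time Hypothesis.

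**Keywords:** convex games; community detection; hierarchical clustering; solid sets; maximum flow

## 1. Introduction

A definition of community is most useful when it determines a unique answer and that answer can be computed for large networks. The two requirements often conflict. Fast methods tend to depend on initial conditions, while canonical definitions tend to lead to expensive optimization problems.

Zhao, Al-Bashabsheh and Chan [1] obtained a canonical definition from cooperative game theory, extending the web communities of [2]. They measure the strength of a coalition by the payoff it can stably offer to each of its parts. The maximal coalitions whose strength exceeds a threshold are the strong communities, and they form a dendrogram as the threshold varies.

Their algorithm for one threshold minimizes a submodular function over non-empty sets, removes the minimal minimizers, and repeats. On a graph with $n$ nodes, this can take $\Theta(n^2)$ maximum flows. Their general bound for the dendrogram is $O(n^3)$ minimum norm base computations. They note that near-linear time is not reached, and they identify running time as the main limitation of the approach.

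There are two obstacles. First, a single removal step contains the directed global minimum cut problem, which was solved in almost-linear time only recently, by Fleischmann, Li, Saranurak and Wang [3]. Second, the steps depend on each other: a community may minimize nothing until earlier communities have been removed. Inserting [3] into the algorithm of [1] therefore gives $nN^{1+o(1)}$ time for one threshold, where $N$ is the input size. We know of no better earlier bound. The same sequential problem occurs in the work of Bárász, Becker and Frank [4] on the solid sets of a digraph.

We remove the second obstacle, and compute all communities at all thresholds at the cost of polylogarithmically many maximum flows. The algorithm samples a tree in which most of the communities being sought are connected. A connected community can still be hidden by a disconnected one, and one might fear that such failures cascade. We prove that they do not: a community broken into $k$ pieces hides only $O((k-1)\log n)$ others. One random tree thus reveals half of the communities being sought, in expectation.

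Section 2 recalls convex games, and Section 3 formulates the problem. Section 4 states the main results, and Section 5 gives the algorithm. Section 6 discusses lower bounds and related work, and Section 7 concludes. The proofs are in Appendix A.

## 2. Convex Games

A cooperative game consists of a set $V$ of $n\ge2$ players and a function $g:2^V\to\mathbb R$ with $g(\emptyset)=0$. It is *convex* [5] if $g$ is supermodular, that is, if $f=-g$ satisfies the submodular inequality

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y). \tag{1}$$

For a vector $r$, write $r(B)=\sum_{i\in B}r_i$. The stable allocations within a coalition $C$ form its core,

$$\mathrm{Core}(C,g)=\{r\in\mathbb R^C \mid r(C)=g(C),\ r(B)\ge g(B)\text{ for all }B\subseteq C\}.$$

Let $E$ be a collection of hyperedges, each a subset of $V$ with at least two elements, and let $E[B]=\{e\in E\mid e\subseteq B\}$. A *hypergraph game* is a convex game of the form

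$$g(B)=b(B)+w(E[B]),\qquad b\in\mathbb Z^V,\quad w\in\mathbb Z_{>0}^E. \tag{2}$$

The node weights $b$ may have either sign. The *size* of the game is $N=n+\sum_{e\in E}|e|$.

This class contains the graphical model of [1]. If $w(B,C)$ denotes the weight of the arcs from $B$ to $C$ in a digraph, that model is, up to a positive factor,

$$g(B)=\beta\,w(B,B)-(1-\beta)\,w(V\setminus B,B)=w(B,B)-(1-\beta)\,w(V,B), \tag{3}$$

where $\beta\in[0,1]$. The last term is additive in $B$. For integer weights and rational $\beta$, clearing the denominator turns (3) into (2), with $N=O(n+m)$ for a digraph with $m$ arcs.

## 3. Problem Formulation

**Definition 1** ([1]). The *strength* of $C\subseteq V$ with $|C|>1$ is

$$\sigma(C)=\min_{\emptyset\ne B\subsetneq C}\ \max_{r\in \mathrm{Core}(C,g)}\frac{r(B)}{|B|}=\min_{\emptyset\ne B\subsetneq C}\frac{g(C)-g(B)}{|C\setminus B|}. \tag{4}$$

The *strong communities* at threshold $\alpha$ are the maximal sets $C$ with $|C|>1$ and $\sigma(C)>\alpha$. Their collection is denoted by $\mathcal C_\alpha(V)$.

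The second equality in (4) is Theorem 1 of [1], and we use only the last expression. The strong communities at all thresholds, together with the singletons, form a laminar family. Its containment tree, with each community labeled by its strength, is the *dendrogram*. It has at most $2n-1$ nodes.

**Example 1.** Take the path $1,2,3,4,5$ with consecutive edge weights $8,1,5,2$, and let $b=0$. The strong communities are $V$, $\{1,2,3,4\}$, $\{3,4\}$ and $\{1,2\}$. Their strengths are $2$, $3$, $5$ and $8$, respectively.

We need a version of Definition 1 in which only some subsets compete. A *domain* on a finite set $U$ is a family $\mathcal D$ of non-empty subsets that contains all singletons, and contains $X\cup Y$ and $X\cap Y$ whenever $X,Y\in\mathcal D$ intersect.

**Definition 2.** Let $f$ be submodular on $2^U$. A set $X\in\mathcal D$ is *$\mathcal D$-solid* if $f(Y)>f(X)$ for all $Y\in\mathcal D$ with $Y\subsetneq X$. A maximal $\mathcal D$-solid set is a *$\mathcal D$-block*. The *value* of $X$ is $f(X)$. When $\mathcal D$ consists of all non-empty sets, we say *solid* and *block*.

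The word "solid" comes from [4], where $f$ is the in-degree function of a digraph. Put

$$f_\alpha(B)=\alpha|B|-g(B). \tag{5}$$

By (4), a set $C$ with $|C|>1$ is solid for $f_\alpha$ exactly when $\sigma(C)>\alpha$. Hence $\mathcal C_\alpha(V)$ consists of the non-singleton blocks of $f_\alpha$. The next lemma is the uncrossing argument of [1,4], stated for domains.

**Lemma 1.** *Let $f$ be submodular and let $\mathcal D$ be a domain on $U$.*

*(a) If $C$ is $\mathcal D$-solid and $Y\in\mathcal D$ meets $C$, then $f(Y\cup C)\le f(Y)$, strictly unless $C\subseteq Y$.*

*(b) The union of two intersecting $\mathcal D$-solid sets is $\mathcal D$-solid. The $\mathcal D$-blocks partition $U$.*

*(c) Every $Y\in\mathcal D$ meets a $\mathcal D$-block of value at most $f(Y)$.*

**Proof.** See Appendix A.1. □

To *contract* disjoint sets is to treat each of them as one element, so that $f$ is evaluated only on sets that split none of them.

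**Lemma 2.** *(a) If $U'$ is a union of blocks, the blocks of $f$ restricted to $U'$ are the blocks of $f$ contained in $U'$. (b) Contracting disjoint solid sets does not change the blocks, viewed as subsets of the original ground set.*

**Proof.** See Appendix A.2. □

Throughout, weights are integers of magnitude $N^{O(1)}$, and $\tilde O$ hides powers of $\log N$. "With high probability" means with probability at least $1-N^{-k}$, for any prescribed constant $k$. These conventions refer to the original $N$, also within subproblems. We use a word RAM that can draw uniform random integers.

An algorithm has *flow cost* $O(K)$ if it makes maximum flow calls on networks of total size $O(K)$, with integer capacities at most $N^{O(1)}$, and spends $O(K)$ time outside these calls.

## 4. Main Results

### 4.1. Complexity of the Dendrogram

**Theorem 1.** *The dendrogram of a hypergraph game of size $N$, including the exact strength of every strong community, can be computed with high probability at flow cost $\tilde O(N)$.*

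**Proof.** See Appendix A.9. □

A maximum flow in a network with $m$ arcs and capacities $N^{O(1)}$ can be found in time $m^{1+o(1)}\log^{O(1)}N$ [6,7]. A recent preprint ([8], Corollary 5.1) gives expected time $m\log^{O(1)}N$. Summing over the calls gives the following.

**Corollary 1.** *The dendrogram can be computed with high probability in time $N^{1+o(1)}$. With the flow algorithm of [8], the expected time is $\tilde O(N)$. In particular, these bounds hold for the digraph games (3), for every rational $\beta$ with polynomially bounded denominator.*

Most of the work concerns one threshold. A *hypergraph function* on $U$ is a function

$$f(X)=a(X)-w(E[X]),\qquad a\in\mathbb Z^U,\quad w\in\mathbb Z_{>0}^E. \tag{6}$$

Its size is $p=|U|+\sum_e|e|$. We always assume $p\le N$ and $\|a\|_1+\|w\|_1\le N^{O(1)}$. Restriction and contraction take linear time, preserve the form (6), and increase neither quantity. In a contraction, a hyperedge that shrinks to one element is absorbed into $a$.

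**Theorem 2.** *All blocks of a hypergraph function of size $p$ can be computed with high probability at flow cost $\tilde O(p)$.*

**Proof.** See Appendix A.8. □

The in-degree function of a digraph has the form (6), by (3) with $\beta=0$. So Theorem 2 also finds, in almost-linear time, all the maximal in-solid sets of [4] that avoid a given node.

### 4.2. Recovering Blocks from One Tree

Let $T$ be any tree on $U$. It need not be related to $E$. For non-empty $X\subseteq U$, let $\kappa_T(X)$ be the number of components of $T[X]$, and call $X$ *connected* if $\kappa_T(X)=1$. The connected subsets of any $Q\subseteq U$ form a domain on $Q$. We call its solid sets *$T$-solid*, and its blocks the *$T$-blocks of $Q$*. A connected solid set is $T$-solid, but a $T$-solid set need not be solid.

Fix a centroid decomposition of $T$. Its *cell* of level $0$ is $U$. Each cell $Q$ has a *center* $c(Q)\in Q$ whose removal leaves components of size at most $|Q|/2$. These components are the children of $Q$, and are cells of the next level. Cells of one level are disjoint, and there are at most $1+\log_2|U|$ levels.

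**Definition 3.** The *candidate* $Z_Q$ of a cell $Q$ is the $T$-block of $Q$ that contains $c(Q)$.

The candidates form a laminar family, by Lemma 1(b). A block can fail to be a candidate even when it is connected.

**Example 2.** In Example 1, the blocks of $f_4$ are $\{1,2\}$, $\{3,4\}$ and $\{5\}$, with values $0$, $3$ and $4$. Let $T$ be the path $5,1,3,4,2$, with center $3$. The set $\{1,2,3,4\}$ has value $2$, and each of its connected proper subsets has value at least $3$. It is the candidate of the top cell. Thus the connected block $\{3,4\}$ is missed because another block, $\{1,2\}$, is disconnected.

The following theorem bounds this effect. It uses nothing about $f$ except submodularity.

**Theorem 3.** *Let $f$ be submodular on $2^U$, and let $T$ be a tree on $U$ with a centroid decomposition of at most $h$ levels. For $\theta\in\mathbb R$, let $\mathcal S$ be the collection of blocks of value less than $\theta$. Then the number of members of $\mathcal S$ that are not candidates is at most*

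$$(h+1)\sum_{D\in\mathcal S}\bigl(\kappa_T(D)-1\bigr). \tag{7}$$

**Proof.** See Appendix A.3. □

## 5. Computation of Strong Communities

Call $f$ *tie-free* if $f(Y)\ne f(X)$ whenever $Y\subsetneq X$, including $Y=\emptyset$. For integer-valued $f$, the function

$$X\mapsto(|U|+1)f(X)+|X| \tag{8}$$

is tie-free and has the same solid sets as $f$. Restriction and contraction preserve tie-freeness. On a non-empty family closed under union and intersection, a tie-free submodular function has a unique minimizer, since by (1) its minimizers are also closed under these operations.

### 5.1. Computing the Candidates

We process the cells from the bottom up. Let $Q$ be a cell with center $c$. The $T$-blocks of $Q\setminus\{c\}$ are those of the children of $Q$. List them as $P_1,\dots,P_k$ with $f(P_1)\le\dots\le f(P_k)$, and use the convention $f(P_{k+1})=+\infty$. For $1\le i\le k+1$, define

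$$Q_i=\{c\}\cup P_i\cup\dots\cup P_k,\qquad M_i=\arg\min\{f(X)\mid c\in X\subseteq Q_i,\ X\text{ connected}\}. \tag{9}$$

**Proposition 1.** *Let $f$ be submodular and tie-free, and let $i$ be the least index with $f(M_i)<f(P_i)$. Then $Z_Q=M_i$. The other $T$-blocks of $Q$ are the sets $P_j$ disjoint from $M_i$.*

**Proof.** See Appendix A.4. □

Both sides of this test are non-decreasing in $i$, so binary search does not apply. However, the sets $M_i$ are nested, and all their values can be found together in the manner of parametric maximum flow [9].

**Proposition 2.** *Given a tie-free hypergraph function of size $p$ and a tree on its ground set, all candidates can be computed deterministically at flow cost $\tilde O(p)$.*

**Proof.** See Appendix A.5. □

### 5.2. Sampling a Tree

We use the sampler of Fleischmann, Li, Saranurak and Wang. An *arborescence* is a spanning tree directed away from a fixed root.

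**Lemma 3** ([3], Lemma 2.2). *Let a digraph with $m$ arcs, an arborescence $A$ and a non-negative arc vector $q$ be given. Suppose that $q$ dominates a convex combination of incidence vectors of arborescences. Then one can sample an arborescence $A'$ with*

$$\mathbb E[\mathbf 1_{A'}\mid A]\le\tfrac12(\mathbf 1_A+q),$$

*using one maximum flow on a network of size $\tilde O(m)$ and $\tilde O(m)$ additional time.*

The finite capacities in that network are $1$ and the entries of $q$. In our application, they become integers after multiplication by $\lambda$.

To apply Lemma 3, we represent $f$ by cuts in a digraph, dividing the weight of each hyperedge among its members. For graphs, this device is familiar from arboricity algorithms [10,11].

**Proposition 3.** *Let $f$ be a hypergraph function of size $p$. Suppose a positive integer $\lambda$ is given with $f(X)\ge\lambda$ for all non-empty $X$, and let $\varepsilon\ge N^{-O(1)}$. At flow cost $\tilde O(p)$, one can sample a tree $T$ on $U$ such that*

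$$\mathbb E[\kappa_T(X)]\le f(X)/\lambda+\varepsilon\qquad\text{for every non-empty }X\subseteq U. \tag{10}$$

**Proof.** See Appendix A.6. □

The same sampler detects candidates that are not solid.

**Corollary 2.** *In the setting of Proposition 3, let $f$ be tie-free and $\varepsilon\le1/4$. For a non-empty $Z$ with $f(Z)<(1+\varepsilon)\lambda$, there is a test that always accepts if $Z$ is solid, and otherwise rejects with high probability. Given the restriction of $f$ to $Z$, of size $p_Z$, the test has flow cost $\tilde O(p_Z)$.*

**Proof.** See Appendix A.7. □

### 5.3. One Threshold

Put $h=1+\lfloor\log_2N\rfloor$ and $\varepsilon=1/(4(h+1))$. The algorithm for Theorem 2 is as follows, where $U$ always denotes the current ground set.

1. Make $f$ tie-free by (8). Find its minimizer $S$ over all subsets. If $S\ne\emptyset$, output $S$ and delete it. Set $\lambda=1$.
2. If $U=\emptyset$, stop. Otherwise, set $\theta=(1+\varepsilon)\lambda$ and perform $\Theta(\log N)$ *rounds*. In each round:
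   - sample a tree by Proposition 3 and compute its candidates;
   - test each candidate of value less than $\theta$ by Corollary 2;
   - contract the maximal accepted candidates.
3. For every element $v$ with $f(\{v\})<\theta$, output the set that $v$ represents and delete $v$. Set $\lambda=\lceil\theta\rceil$ and return to Step 2.

The choice of $\varepsilon$ offsets the factor $h+1$ in (7). Each round then halves, in expectation, the number of blocks of value less than $\theta$ that are not yet single elements.

### 5.4. Divide-and-Conquer over Thresholds

Let $\mathcal P_\alpha$ be the partition of $V$ into blocks of $f_\alpha$. By (4), a set that is solid at one threshold is solid at every smaller threshold. Hence $\mathcal P_\alpha$ becomes finer as $\alpha$ grows.

We bisect the range of $\alpha$, contracting on one side and restricting on the other. This scheme is classical for principal partitions [12], and was used in this form for the cut hierarchy in [13].

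A *task* $(C,\ell,u)$ consists of thresholds $\ell<u$ and a set $C\in\mathcal P_\ell\setminus\mathcal P_u$. Its *elements* are the members of $\mathcal P_u$ inside $C$, so there are at least two. The first task is $(V,-\Lambda,\Lambda)$, where $\Lambda$ is the least positive integer power of two exceeding $\|b\|_1+\|w\|_1$. A task is processed as follows.

1. If $u-\ell<1/n^2$, make the elements the children of $C$. Label $C$ with the fraction of least denominator in $[\ell,u]$, and return.
2. Otherwise, put $\alpha=(\ell+u)/2$. Apply Theorem 2 to $f_\alpha$, restricted to $C$, with the elements contracted and the denominator of $\alpha$ cleared.
3. If there are at least two blocks, process $(C,\ell,\alpha)$. For each block $D$ with at least two elements, process $(D,\alpha,u)$. Join the resulting trees at the blocks.

## 6. Discussions

The dependence on a flow algorithm is natural, because one threshold already contains the minimum cut problem.

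**Proposition 4.** *(a) The minimal minimizers of a submodular function over non-empty sets are exactly its blocks of least value. (b) Minimum rooted cut and minimum $s$–$t$ cut in weighted digraphs reduce in linear time to computing $\mathcal C_0(V)$ for a game (3) with $\beta=0$.*

**Proof.** See Appendix A.10. □

By (a), the web communities of [2] at a given threshold can also be read from the blocks. In these terms, the minimum cut algorithm of [3] determines the least value of a block, whereas Theorem 2 finds every block.

Combining a centroid decomposition of an arborescence with flows is due to Cen et al. [14]. For a minimum cut, it is enough that this one cut be connected in the tree. Example 2 shows that this is not enough for the remaining blocks, which is why Theorem 3 is needed.

Two other hierarchies have fast algorithms on undirected graphs. Cen, Li and Panigrahi [15] find all solid sets of the cut function, there called extreme sets, in near-linear time. Those sets are laminar because the cut function is symmetric, while the solid sets of (6) may cross. Chandrasekaran and Sagar [13] compute the canonical cut hierarchy in almost-linear time. Each of its levels minimizes one objective over partitions, and it differs from the dendrogram studied here. In Example 1, it first splits $V$ into $\{1,2\}$ and $\{3,4,5\}$, so it misses the strong community $\{1,2,3,4\}$.

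One might expect Theorem 1 to hold whenever $f_\alpha$ can be minimized by a linear-size flow network. This is unlikely. In a *two-step coverage game*, a digraph has arcs from players to topics and from topics to items, and $-g(B)$ is the number of items reachable from $B$. Such a game is convex. Minimizing $f_\alpha$ over the sets containing a given player is a minimum-weight closure problem, which takes one linear-size maximum flow [16]. The following bound uses the standard reduction from orthogonal vectors [17].

**Proposition 5.** *Assume the Strong Exponential Time Hypothesis for randomized algorithms. Then for no $\delta>0$ can $\sigma(V)$ be computed in time $O(N^{2-\delta})$ for two-step coverage games with $N$ nodes and arcs.*

**Proof.** See Appendix A.11. □

## 7. Conclusions

For digraph and hypergraph games, the exact dendrogram of strong communities costs no more than maximum flow, up to logarithmic factors. The sequential removal of communities can be avoided because the errors made by one tree are bounded by its fragmentation of the true blocks.

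The algorithm is Monte Carlo and its logarithmic factors are large, so we do not claim that it is practical as it stands. Since Theorem 3 and Proposition 1 apply to general submodular functions, the main missing ingredient for other convex games is a sampler satisfying (10).

## Appendix A

### Appendix A.1

**Proof of Lemma 1.** (a) Since $Y\cap C\in\mathcal D$, we have $f(Y\cap C)\ge f(C)$, strictly unless $C\subseteq Y$. By (1),

$$f(Y\cup C)\le f(Y)+f(C)-f(Y\cap C),$$

which gives the claim.

(b) Let $C_1,C_2$ be intersecting $\mathcal D$-solid sets, and let $Y\in\mathcal D$ be a proper subset of their union. We may assume that $Y$ meets $C_1$. Then $Y\cup C_1$ meets $C_2$, so (a) gives

$$f(Y)\ge f(Y\cup C_1)\ge f(C_1\cup C_2).$$

The set grows in at least one of the two steps, and that inequality is strict. Hence the union is $\mathcal D$-solid, and distinct $\mathcal D$-blocks are disjoint. They cover $U$ because singletons are $\mathcal D$-solid.

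(c) Among the members of $\mathcal D$ contained in $Y$, take a minimal minimizer $X$ of $f$. It is $\mathcal D$-solid. The $\mathcal D$-block $C$ containing it satisfies $f(C)\le f(X)\le f(Y)$. □

### Appendix A.2

**Proof of Lemma 2.** (a) Whether a set is solid depends only on the values of its subsets. Moreover, each solid subset of $U'$ lies in a block contained in $U'$. The claim follows.

(b) Add singletons so that the contracted sets form a partition into solid parts. Every block is a union of parts, by Lemma 1(b). It therefore suffices to show that a union $X$ of parts is solid before contraction exactly when it is solid afterwards.

If $X$ is solid before, it is clearly solid afterwards. Conversely, suppose it is solid afterwards, and let $\emptyset\ne Y\subsetneq X$. Let $\bar Y$ be the union of the parts meeting $Y$. Repeated use of Lemma 1(a) gives $f(Y)\ge f(\bar Y)$, strictly if $Y\ne\bar Y$. Also $f(\bar Y)\ge f(X)$, strictly if $\bar Y\ne X$. Hence $f(Y)>f(X)$. □

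### Appendix A.3

**Proof of Theorem 3.** Let $\Delta=\sum_{D\in\mathcal S}(\kappa_T(D)-1)$. At most $\Delta$ members of $\mathcal S$ are disconnected. We show that at most $h\Delta$ connected members fail to be candidates.

Let $C$ be such a member, and let $Q$ be the smallest cell containing it. Then $c(Q)\in C$, since otherwise the connected set $C$ would lie in a child of $Q$. As $C$ is $T$-solid and is not a candidate, we have $C\subsetneq Z$, where $Z=Z_Q$.

Choose a block $D$ of least value among the blocks meeting $Z$. Then $f(D)\le f(C)<\theta$, so $D\in\mathcal S$. The blocks meeting $Z\cup D$ are exactly those meeting $Z$. Lemma 1(c), for the domain of all non-empty sets, therefore gives $f(Z\cup D)\ge f(D)$. By (1),

$$f(Z\cap D)\le f(Z)+f(D)-f(Z\cup D)\le f(Z). \tag{A1}$$

The set $Z\cap D$ is non-empty. It is a proper subset of $Z$, since otherwise $C\subsetneq Z\subseteq D$ would contradict the maximality of $C$. Because $Z$ is $T$-solid, (A1) forces $Z\cap D$ to be disconnected. Intersecting connected sets in a tree have a connected intersection, so $Z$ meets at least two components of $T[D]$.

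Charge $C$ to the pair consisting of $D$ and the level of $Q$. Suppose that $j$ blocks are charged to one pair. Their cells are distinct, because each block contains the center of its cell. These cells have the same level, so the corresponding $j$ candidates are disjoint.

In each of these candidates, choose a shortest path joining two different components of $T[D]$. Such a path has at least one inner node, and all its inner nodes lie outside $D$. Adding the $j$ disjoint paths to $T[D]$ adds exactly $j$ more edges than nodes. The result is a non-empty subforest of $T$, so it has $\kappa_T(D)-j\ge1$ components.

Thus each pair receives at most $\kappa_T(D)-1$ charges. Summing over $D\in\mathcal S$ and the levels gives $h\Delta$. □

### Appendix A.4

**Proof of Proposition 1.** The connected sets containing $c$ are closed under union and intersection, so the minimizers in (9) are unique. The index $i$ exists because $f(P_{k+1})=+\infty$.

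We first show that $M_i$ is $T$-solid. Let $Y\subsetneq M_i$ be connected. If $c\in Y$, then $f(Y)>f(M_i)$ by uniqueness. Otherwise, Lemma 1(c), for the connected subsets of $Q\setminus\{c\}$, shows that $Y$ meets some $P_j$ with $f(P_j)\le f(Y)$. Since $Y\subseteq Q_i$, we have $j\ge i$, and so

$$f(Y)\ge f(P_j)\ge f(P_i)>f(M_i).$$

Hence $M_i$ is $T$-solid, and $M_i\subseteq Z_Q$.

By Lemma 1(b), $Z_Q$ is the union of $\{c\}$ and some of the sets $P_j$. Let $j$ be the least index that occurs, or $k+1$ if none does. Then $Z_Q\subseteq Q_j$ and

$$f(M_j)\le f(Z_Q)<f(P_j).$$

Thus $i\le j$. It follows that $Z_Q\subseteq Q_i$, and hence $f(M_i)\le f(Z_Q)$. Since $Z_Q$ is $T$-solid and contains the connected set $M_i$, the two sets are equal.

Finally, a set $P_j$ disjoint from $Z_Q$ lies in a $T$-block of $Q$ that avoids $c$. By the maximality of $P_j$, it equals that $T$-block. □

### Appendix A.5

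**Proof of Proposition 2.** We use Picard's reduction [16]. Given weighted nodes and requirements of the form "choosing $x$ requires choosing $y$", one linear-size maximum flow finds a feasible choice of minimum weight. A node can be forbidden by giving it a sufficiently large weight.

Fix a cell $Q$, let $p_Q$ be the size of $f$ restricted to $Q$, and root $T[Q]$ at $c$. For $i<j$, the set $M_i\cup M_j$ is feasible in (9) for $i$, and $M_i\cap M_j$ is feasible for $j$. Hence

$$f(M_i\cap M_j)\le f(M_j)+f(M_i)-f(M_i\cup M_j)\le f(M_j),$$

and uniqueness gives $M_j\subseteq M_i$.

We compute all values $f(M_i)$ recursively. A call concerns an interval $I$ of indices and connected sets $L,H$ such that $c\in L\subseteq M_i\subseteq H$ for all $i\in I$. It stores only $f(L)$, the *free* elements $H\setminus L$, and the hyperedges $E[H]\setminus E[L]$. Initially $I=\{1,\dots,k+1\}$, $L=\{c\}$ and $H=Q$.

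For the median $j$ of $I$, solve the following closure problem.

- A free element $v$ has weight $a_v$, and requires its parent if the parent is free.
- A stored hyperedge $e$ has weight $-w_e$, and requires all its free members.
- Free elements outside $Q_j$ are forbidden.

Feasible choices of free elements correspond to connected sets $X$ with $L\subseteq X\subseteq H\cap Q_j$. For a given $X$, the best choice of hyperedges yields weight $f(X)-f(L)$. The solution is therefore $M_j$.

Record $f(M_j)$. Recurse on the indices below $j$ with the pair $(M_j,H)$, and on those above $j$ with the pair $(L,M_j)$, omitting empty intervals. The free elements and stored hyperedges are divided between the two calls without duplication. There are $k+1\le|Q|$ calls and $O(\log N)$ recursion levels, so the flow cost is $O(p_Q\log N)$.

Now select the index given by Proposition 1, and recover its minimizer with one more flow. This gives all $T$-blocks of $Q$. Cells of one level are disjoint, so $\sum_Qp_Q=O(p\log N)$, which proves the bound. □

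### Appendix A.6

**Proof of Proposition 3.** We have $a_v=f(\{v\})>0$ for every $v$. For $F\subseteq E$, the union $X$ of its hyperedges satisfies $w(F)\le w(E[X])\le a(X)$. By the capacitated form of Hall's theorem, one maximum flow finds non-negative integers $y_{e,v}$, for $v\in e$, with

$$\sum_{v\in e}y_{e,v}=w_e,\qquad \sum_{e\ni v}y_{e,v}\le a_v.$$

Build a digraph on $U\cup E\cup\{\rho\}$, with root $\rho$ and the following arcs, omitting those of capacity zero:

- $\rho\to v$ of capacity $a_v-\sum_{e\ni v}y_{e,v}$, for $v\in U$;
- $e\to v$ of capacity $y_{e,v}$, for $v\in e$;
- $v\to e$ of capacity $\lambda$, for $v\in e$.

Let $Y\subseteq U\cup E$ be non-empty, and put $X=Y\cap U$. If $Y$ contains a hyperedge $e\not\subseteq X$, an arc of capacity $\lambda$ enters $Y$. Otherwise $X\ne\emptyset$, and the capacity entering $Y$ is

$$a(X)-w(Y\cap E)\ge f(X)\ge\lambda. \tag{A2}$$

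For $\hat X=X\cup E[X]$, the entering capacity is exactly $f(X)$.

Edmonds' theorem [18] states that if every non-empty set avoiding the root has entering capacity at least $\lambda$, then there are $\lambda$ arborescences that together respect the integer capacities. So the vector $q$ of capacities divided by $\lambda$ satisfies the hypothesis of Lemma 3.

Start from any arborescence $A_0$, and apply Lemma 3 successively $t=\lceil\log_2(p/\varepsilon)\rceil$ times. The resulting arborescence $A$ satisfies $\mathbb E[\mathbf 1_A]\le q+2^{-t}\mathbf 1_{A_0}$. Since $A_0$ has at most $p$ arcs, the expected number of arcs of $A$ entering $\hat X$ is at most $f(X)/\lambda+\varepsilon$.

If the parent of $v\in U$ in $A$ is a hyperedge $e$, join $v$ to the parent of $e$, which is a member of $e$. This defines a rooted forest on $U$. Extend it arbitrarily to a tree $T$.

Consider the top node $v$ of a component of the forest induced on $X$. Its parent in $A$ is either $\rho$ or a hyperedge with a member outside $X$. In both cases, the arc of $A$ into $v$ enters $\hat X$. Different components give different arcs, and extending the forest cannot increase the number of components. This proves (10). □

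### Appendix A.7

**Proof of Corollary 2.** Apply Proposition 3 to $f$ restricted to $Z$, and draw $t=\Theta(\log N)$ independent trees on $Z$. Accept if $Z$ is $T$-solid for each of these trees $T$. This holds exactly when $Z$ is the candidate of the top cell, so Proposition 2 decides it.

A solid set is always accepted. If $Z$ is not solid, fix a non-empty $Y\subsetneq Z$ with $f(Y)\le f(Z)$. By (10),

$$\Pr[Y\text{ is disconnected}]\le\mathbb E[\kappa_T(Y)-1]\le2\varepsilon\le\tfrac12.$$

Any tree in which $Y$ is connected causes rejection. Hence $Z$ is accepted with probability at most $2^{-t}$. □

### Appendix A.8

**Proof of Theorem 2.** Consider the algorithm of Section 5.3. The set $S$ is found by one closure problem, in which each hyperedge requires its members. It is the unique minimizer of $f$. If it is non-empty, it is solid and no proper superset is solid, so it is a block. For non-empty $X$ disjoint from $S$, (1) gives

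$$f(X)\ge f(X\cup S)-f(S)>0.$$

Call one execution of Steps 2 and 3 a *phase*. After Step 1, the following invariant holds with $\lambda=1$:

> The sets already output, together with the blocks of the current function, are the original blocks. Every non-empty subset of the current ground set has value at least $\lambda$.

First suppose that the tests make no errors, and consider a phase that starts with the invariant. Only solid sets are contracted, so the invariant persists through the rounds by Lemma 2(b).

At the start of a round, let $s$ be the number of blocks that have value less than $\theta$ and more than one current element. These blocks are determined before the tree is sampled. By (10), each contributes at most $2\varepsilon$ in expectation to the sum in (7). Blocks with one element contribute zero.

A block of value less than $\theta$ that is a candidate is accepted. It is maximal among the accepted sets, so it becomes one element. By Theorem 3, the new count $s'$ satisfies

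$$\mathbb E[s'\mid\text{earlier rounds}]\le(h+1)\cdot2\varepsilon s=s/2. \tag{A3}$$

After $t$ rounds, the count is therefore zero with probability at least $1-N2^{-t}$.

Suppose that it is zero. An element $v$ with $f(\{v\})<\theta$ lies in a block of value less than $\theta$, so it is itself a block. Thus Step 3 outputs exactly the blocks of value less than $\theta$. By Lemma 2(a), the other blocks are unchanged. By Lemma 1(c), every remaining non-empty set has value at least $\theta$, and hence at least $\lceil\theta\rceil$. The invariant holds for the next phase.

All values are at most $N^{O(1)}$, and each phase multiplies $\lambda$ by at least $1+\varepsilon$. So there are $O(\log^2N)$ phases. In one round, sampling the tree and computing the candidates have flow cost $\tilde O(p)$. Candidates of one level are disjoint, so their restrictions have total size at most $hp$ and can be built in $O(hp)$ time. The tests therefore also have flow cost $\tilde O(p)$. The total over all rounds is $\tilde O(p)$.

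The actual algorithm agrees with the error-free one until a test first errs. There are $\tilde O(p)$ tests, each with fresh randomness. A union bound over the tests and phases gives success with high probability. To keep the cost bound in unsuccessful executions, stop if a subroutine fails or the bound is exceeded. □

### Appendix A.9

**Proof of Theorem 1.** By (4), every strength lies in $(-\Lambda,\Lambda)$. Thus $\mathcal P_{-\Lambda}=\{V\}$ and $\mathcal P_\Lambda$ consists of singletons, so the first task is valid. Assuming that all calls to Theorem 2 succeed, we show by induction that a task $(C,\ell,u)$ returns the part of the dendrogram between $C$ and its elements.

*Terminal tasks.* Suppose that $u-\ell<1/n^2$. Since $C\in\mathcal P_\ell\setminus\mathcal P_u$, we have $\ell<\sigma(C)\le u$. Every strength is a fraction with denominator less than $n$, and two distinct such fractions differ by more than $1/n^2$. So $\sigma(C)$ is the only such fraction in $[\ell,u]$. It is the fraction of least denominator there, and continued fractions find it in $O(\log N)$ steps.

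No set has its strength in $(\sigma(C),u]$, so $\mathcal P_{\sigma(C)}=\mathcal P_u$. Any dendrogram node $B\subsetneq C$ belongs to some $\mathcal P_\alpha$. The maximality of $B$ shows that $C$ is not solid for $f_\alpha$, so $\alpha\ge\sigma(C)$. Hence $B$ lies inside an element of the task. The elements are themselves dendrogram nodes, so they are exactly the children of $C$.

*Other tasks.* Let $\alpha=(\ell+u)/2$. The set $C$ is a union of members of $\mathcal P_\alpha$, and the elements are solid for $f_\alpha$. By Lemma 2, Step 2 finds exactly the members of $\mathcal P_\alpha$ inside $C$. These are dendrogram nodes, and each path from $C$ to an element passes through exactly one of them. Splitting the required tree at these nodes gives the trees of the subtasks, apart from trees with one node. This completes the induction.

*Cost.* A task stores $g$ restricted to $C$ with its elements contracted, together with the number of players in each element. The data for its subtasks can be built from this in linear time.

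The number of elements of a task, minus one, equals the sum of the same quantity over its subtasks. Each task has at least two elements, so the tasks at one depth have at most $2(n-1)$ elements in total.

A stored hyperedge inside a block $D$ passes to $(D,\alpha,u)$, and is absorbed into a node weight in $(C,\ell,\alpha)$. Any other stored hyperedge passes only to $(C,\ell,\alpha)$. Thus no hyperedge is duplicated, and the tasks at one depth have total size $O(N)$.

The depth is $O(\log(\Lambda n^2))=O(\log N)$. Every threshold has denominator $O(n^2)$, so the scaled weights remain polynomially bounded. Theorem 2 now gives total flow cost $\tilde O(N)$. A union bound over the $O(n\log N)$ tasks gives the success probability. □

### Appendix A.10

**Proof of Proposition 4.** (a) A minimal minimizer is solid and has no solid proper superset, so it is a block of least value. Conversely, a block of least value is a minimizer by Lemma 1(c), and it is minimal because it is solid.

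(b) Let $s$ be the root, and delete the arcs entering $s$. With $\beta=0$, we have $f_0(X)=w(V\setminus X,X)\ge0$ and $f_0(\{s\})=0$. Hence $\{s\}$ is a block. By Lemma 2(a) and part (a), a block of least value among the others is a minimum rooted cut. All blocks and their values can be obtained from $\mathcal C_0(V)$ in linear time.

For a minimum $s$–$t$ cut, first add an arc from $t$ to each node other than $s$ and $t$, with weight exceeding the total original weight. Sets containing $t$ keep their values. Every non-empty set avoiding both $s$ and $t$ now has value greater than $f_0(\{t\})$. A minimum rooted cut is therefore the sink side of a minimum $s$–$t$ cut. □

### Appendix A.11

**Proof of Proposition 5.** Under the hypothesis, for no $\delta>0$ can one decide in time $O(n^{2-\delta})$ whether two lists of $n$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2n\rceil$, contain an orthogonal pair with one vector from each list [17].

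Take the first list as players, the coordinates as topics, and the second list as items. Connect each vector with the coordinates at which it is $1$. Then $N=O(nd)$, and a player reaches an item exactly when their vectors are not orthogonal.

If some item is reached by no player, there is an orthogonal pair, and this case is detected in linear time. Otherwise $g(V)=-n$, and (4) becomes

$$\sigma(V)=\min_{\emptyset\ne B\subsetneq V}\frac{|\{\text{items reachable from }B\}|-n}{|V\setminus B|}.$$

This is zero if every player reaches every item, and negative otherwise. Hence $\sigma(V)$ decides the instance. □

## References

1. Zhao, C.; Al-Bashabsheh, A.; Chan, C. Game Theoretic Clustering for Finding Strong Communities. *Entropy* **2024**, *26*, 268.
2. Chan, C.; Al-Bashabsheh, A.; Zhao, C. Finding Better Web Communities in Digraphs via Max-Flow Min-Cut. In Proceedings of ISIT, 2019; pp. 410–414.
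3. Fleischmann, H.; Li, J.; Saranurak, T.; Wang, B. Directed Global Minimum Cut in Almost-Linear Time. *arXiv* **2026**, arXiv:2610.10898.
4. Bárász, M.; Becker, J.; Frank, A. An algorithm for source location in directed graphs. *Oper. Res. Lett.* **2005**, *33*, 221–230.
5. Shapley, L.S. Cores of convex games. *Int. J. Game Theory* **1971**, *1*, 11–26.
6. Chen, L.; Kyng, R.; Liu, Y.P.; Peng, R.; Probst Gutenberg, M.; Sachdeva, S. Maximum Flow and Minimum-Cost Flow in Almost-Linear Time. In Proceedings of FOCS, 2022.
7. van den Brand, J.; Chen, L.; Kyng, R.; Liu, Y.P.; Peng, R.; Probst Gutenberg, M.; Sachdeva, S.; Sidford, A. A Deterministic Almost-Linear Time Algorithm for Minimum-Cost Flow. In Proceedings of FOCS, 2023.
8. Maximum Flow and Minimum-Cost Flow in Near-Linear Time. *arXiv* **2026**, arXiv:2612.21496.
9. Gallo, G.; Grigoriadis, M.D.; Tarjan, R.E. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* **1989**, *18*, 30–55.
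10. Gabow, H.N. Algorithms for graphic polymatroids and parametric $\bar s$-sets. *J. Algorithms* **1998**, *26*, 48–86.
11. Cen, R.; Fleischmann, H.; Li, G.Z.; Li, J.; Panigrahi, D. Fast Algorithms for Graph Arboricity and Related Problems. In Proceedings of FOCS, 2025; pp. 964–982.
12. Narayanan, H. The principal lattice of partitions of a submodular function. *Linear Algebra Appl.* **1991**, *144*, 179–216.
13. Chandrasekaran, K.; Sagar, H. Canonical Cut Hierarchy in Almost-Linear Time via Reduction to Max-Flow. *arXiv* **2026**, arXiv:2611.08466.
14. Cen, R.; Li, J.; Nanongkai, D.; Panigrahi, D.; Quanrud, K.; Saranurak, T. Minimum Cuts in Directed Graphs via Partial Sparsification. In Proceedings of FOCS, 2021; pp. 1147–1158.
15. Cen, R.; Li, J.; Panigrahi, D. Edge Connectivity Augmentation in Near-Linear Time. In Proceedings of STOC, 2022.
16. Picard, J.-C. Maximal closure of a graph and applications to combinatorial problems. *Manag. Sci.* **1976**, *22*, 1268–1272.
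17. Williams, R. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.* **2005**, *348*, 357–365.
18. Edmonds, J. Edge-disjoint branchings. In *Combinatorial Algorithms*; Rustin, R., Ed.; Algorithmics Press: New York, NY, USA, 1973; pp. 91–96.
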